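\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[2]{\par\medskip\noindent\textsc{#1} #2.\ \em}{\par\medskip}

\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\ids}{\mathit{ids}}
\newcommand{\tuples}{\mathrm{tuples}}
\newcommand{\Cov}{\mathbf{Cov}}

\title{A Short Proof of Low-Noise Convexity for\\ Probabilistic Unclean Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Probabilistic Unclean Database (PUD) describes dirty data as the
output of a noisy channel whose input is a random clean database.
De~Sa, Ilyas, Kimelfeld, R\'e and Rekatsinas base the learning of PUDs
without clean examples on a convexity theorem: when the noise is low,
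the negative log-likelihood is convex in the parameters of the clean
data. Their argument compares spectral bounds on two covariance
matrices. We give a short proof that needs neither bound. The second
derivative is a sum over pairs of distinct clean databases, and each
term is nonnegative because at least one member of the pair differs
from the observed database. The proof allows arbitrary constraints and
features, and it gives an explicit noise threshold. A two-value example
shows that this threshold is asymptotically tight.
\end{abstract}

\section{Introduction}

Statistical data cleaning relies on a model of clean data, but often
only dirty data is available for fitting that model. De~Sa et
al.~\cite{pud}, motivated by the HoloClean system~\cite{holoclean},
formalize this situation through \emph{Probabilistic Unclean Databases}
(PUDs). An \emph{intention} model draws a clean database $I$, a
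\emph{realization} model corrupts it, and we observe the result $J$.
They study cleaning, query answering and learning in this framework.
Their cleaning algorithm for a soft key has since been extended to a
soft functional dependency by Carmeli et al.~\cite{soft}.

Our subject is the final theorem of~\cite{pud}, Theorem~14, which
supports the conclusion that one dirty database can suffice for
learning. The obstacle it addresses is that summing over the hidden
$I$ may destroy the convexity of the negative log-likelihood. In related
settings, this obstacle has led to moment-based estimators and convex
surrogates~\cite{moments,noisy}. The theorem says that the objective
itself is convex in the intention parameters, on any compact convex
set, once errors are sufficiently rare.

\paragraph{Goals}
We seek an elementary proof of this theorem in its full generality. The
only earlier proof we know of is the original one, which has four steps.
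(1)~The Hessian is written as the prior covariance of the features minus
their posterior covariance. (2)~A lemma on Fisher information shows that
the prior covariance is positive definite, under a full-rank hypothesis
that the theorem does not state. (3)~Compactness makes the bound on its
smallest eigenvalue uniform. (4)~The posterior covariance is bounded in
terms of the noise and the norm of the features. We keep a scalar form
of step~(1), and replace steps (2)--(4) by one inequality between
probabilities.

\paragraph{Pairs of intentions}
Let $r(I)$ be the probability that $I$ is realized as $J$, and let $L$
be the overall probability of $J$. Draw two intentions independently.
Conditioning both draws on the observation multiplies the probability
of the pair $(I,I')$ by $r(I)r(I')/L^2$. If $I\neq I'$, then one of them
needs an error in order to become $J$, so under low noise this factor is
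at most one. A variance is a sum over exactly these pairs. Hence,
conditioning increases no variance, and convexity follows. Ranks,
eigenvalues and norms play no role, and redundant features need no
special treatment.

The ingredients around this observation are classical. The identity in
step~(1) is the missing-information formula for incomplete
data~\cite{sundberg,louis}, and the expansion of a variance over pairs
is Lagrange's identity. Comparing variances through a density ratio is
in the spirit of Holley and Stroock~\cite{hs}. Convexity has also been
derived from a reduction of variance for Gaussians that are observed
through convex sets~\cite{coarse,coarse2}. What we add is the comparison
restricted to \emph{distinct} pairs. Our proofs do not rely on any
cited result.

\paragraph{Organization}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:learning}
states the theorem and discusses its threshold, and
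Section~\ref{sec:conclusion} concludes. Complete proofs are given in the
Appendix, starting with that of the theorem in~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

We recall the \emph{Gibbs parfactor/update} PUD models
of~\cite[Section~6]{pud}.

\paragraph{Databases and constraints}
A schema has finitely many relation symbols $R$. As in the learning
setup of~\cite{pud}, each has a finite set $\tuples(R)$ of possible
tuples. A database $I$ has a finite set $\ids(I)$ of identifiers, where
each identifier $i$ belongs to one relation $R$ and holds a tuple
$I[i]\in\tuples(R)$. An \emph{update} of $J$ is a database that has the
same identifiers as $J$ in every relation. The updates of $J$ form a
finite set $\Omega_J$ that contains $J$. For an integrity constraint
$\varphi=\forall x_1,\dots,x_k[\gamma]$, we write $V(\varphi,I)$ for the
set of sequences of $k$ identifiers that falsify $\gamma$ in $I$. The
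constraint is \emph{unary} if $k=1$ and $\gamma$ is a quantifier-free
statement about that one tuple.

\paragraph{Parametric intention}
Fix a finite set $F$ of real-valued tuple features and a finite set
$\Phi$ of constraints. Let $u(I)$ be the vector with an entry
$\sum_{i\in\ids(I)}f(I[i])$ for each $f\in F$ and an entry
$-|V(\varphi,I)|$ for each $\varphi\in\Phi$. The parameter vector $\Xi$
lists the corresponding weights. For $\Xi=\vc$, the intention behind an
example $J$ has the distribution
\[
  \mu_{\vc}(I)=\frac{e^{\vc\cdot u(I)}}{\sum_{I'\in\Omega_J}e^{\vc\cdot u(I')}}
  \qquad(I\in\Omega_J).
\]
This expression is positive and smooth at every real vector $\vc$.

\paragraph{Parametric realization}
Independently for each identifier $i$, the realizer replaces the
intended tuple $t$ by $t'$ with probability $\kappa[i,t](t')$. This
probability is proportional to $\exp(\sum_{g\in G}w_g\,g(t,t'))$, where
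$G$ is a finite set of features whose weights $w_g$ form the parameter
vector $\Theta$. A value $\Theta=\vd$ satisfies the \emph{low-noise
condition with probability $p$} if $\kappa[i,t](t)\geq 1-p$ for all $i$
and $t$.

\paragraph{Likelihood}
For a fixed $\vd$, the probability that $I\in\Omega_J$ is realized as
$J$ and the marginal probability of $J$ are, respectively,
\[
  r_J(I)=\prod_{i\in\ids(J)}\kappa[i,I[i]](J[i])
  \qquad\text{and}\qquad
  L_J(\vc)=\sum_{I\in\Omega_J}\mu_{\vc}(I)\,r_J(I).
\]
Unsupervised learning from a collection $(J_j)_{j=1}^n$ minimizes the
negative log-likelihood
\[
  l\big(\vc,\vd;(J_j)_{j=1}^n\big)=-\sum_{j=1}^n\log L_{J_j}(\vc).
\]

\section{Learning from Unclean Databases}\label{sec:learning}

We first state the convexity theorem. We then consider a single large
database, and finally ask how much noise can be tolerated.

\subsection{Convexity under Low Noise}

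The first part of the following statement is Theorem~14 of De~Sa et
al.~\cite{pud}. The value of $p$ comes from our proof.

\newcommand{\mainstatement}{Fix a Gibbs parfactor/update PUD model, a
compact convex set $C$ of values for $\Xi$, and a training collection
$(J_j)_{j=1}^n$. There is a $p>0$ such that
$\vc\mapsto l(\vc,\vd;(J_j)_{j=1}^n)$ is convex on $C$ for every $\vd$
that satisfies the low-noise condition with probability $p$.

Specifically, suppose that each $J_j$ has at most $m\geq1$ tuples, and
that $\mu_{\vc}(J_j)\geq a>0$ for all $j$ and all $\vc\in C$. Then one
can take
\[p=\frac{a^2}{1+2ma^2}\,.\]}

\begin{theorem}\label{thm:main}
\mainstatement
\end{theorem}

Note that the constraints may have any arity, and that the features may
be constant or linearly dependent.

\subsection{A Single Dirty Database}

For unary constraints, De~Sa et al.\ also argue that the admissible
noise does not shrink as the database grows. We obtain this by treating
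each tuple as an example. Let $a_1>0$ be the minimum of $\mu_{\vc}(J)$
over all $\vc\in C$ and all one-tuple databases $J$.

\newcommand{\unarystatement}{If all constraints are unary, then the
conclusion of Theorem~\ref{thm:main} holds with $p=a_1^2/(1+2a_1^2)$ for
every training collection, and in particular for a single database of
any size.}

\begin{corollary}\label{cor:unary}
\unarystatement
\end{corollary}

\subsection{Tightness of the Threshold}

Consider one relation with $\tuples(R)=\{0,1\}$, no constraints, and the
feature $f(t)=t$. The only realization feature is the indicator of
$t=t'$. With weight $d$, it flips a tuple with probability
$q=1/(1+e^d)$. The training collection is one database that holds the
single tuple $1$. For $0<a<1/2$, let $C=[\log\frac{a}{1-a},\,0]$, so that
the prior probability of this database ranges over $[a,1/2]$.

\newcommand{\tightstatement}{In the two-value model with $q<1/2$, the
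negative log-likelihood is convex on $C$ if and only if
$q\leq a^2/(a^2+(1-a)^2)$.}

\begin{proposition}\label{prop:tight}
\tightstatement
\end{proposition}

Here, Theorem~\ref{thm:main} gives $a^2/(1+2a^2)$, and the ratio between
the two thresholds tends to one as $a\to0$. The proposition also shows
that no positive $p$ works on the whole parameter space.

The example further explains why the prior has to enter step~(4) of the
original argument. That step is stated in~\cite{pud} as the bound
$p\max_I\|u(I)\|^2$ on the posterior covariance. If $p=q=a<1/4$, then at
the left endpoint of $C$ the posterior is uniform, and its variance
$1/4$ exceeds this bound. A factor that depends on the prior repairs the
step. Our proof does not need it.

\section{Concluding Remarks}\label{sec:conclusion}

Low-noise convexity follows from the fact that observing the dirty
database makes no pair of distinct intentions more likely. This gives
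the theorem of De~Sa et al.\ with an explicit threshold and without a
rank hypothesis. For constraints that relate several tuples, the number
$a$ can be exponentially small in the size of an example. We therefore
do not resolve the question, raised in~\cite{pud}, of which such
constraints admit a threshold independent of that size.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{restated}{Theorem}{\ref{thm:main}}
\mainstatement
\end{restated}

\begin{proof}
A suitable $a$ exists, since each $\mu_{\vc}(J_j)$ is positive and
continuous on the compact set $C$. It suffices to prove that
$-\log L_J$ is convex on $C$ for each example $J$. Fix $\vc\in C$, and
write $\mu=\mu_{\vc}$, $r=r_J$ and $L=L_J(\vc)$.

By the low-noise condition, $r(J)\geq(1-p)^m$. Moreover, $r(I)\leq p$
for $I\neq J$, since some tuple of $I$ has to change. Of two distinct
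intentions $I$ and $I'$, at least one is not $J$. As $r\leq1$,
Bernoulli's inequality gives
\begin{equation}\label{eq:pair}
  r(I)\,r(I')\;\leq\;p\;=\;a^2(1-2mp)\;\leq\;a^2(1-p)^{2m}
  \;\leq\;\big(\mu(J)\,r(J)\big)^2\;\leq\;L^2 .
\end{equation}

Now take any direction $\vh$, and let $x_I=\vh\cdot u(I)$. By
definition,
\[
  -\log L_J(\vc+s\vh)=\log\sum_I\mu(I)\,e^{sx_I}
  -\log\sum_I\mu(I)\,r(I)\,e^{sx_I}.
\]
For weights $b_I\geq0$ with sum $B>0$, we have
\[
  \frac{d^2}{ds^2}\bigg|_{s=0}\log\sum_I b_Ie^{sx_I}
  =\frac{B\sum_I b_Ix_I^2-\big(\sum_I b_Ix_I\big)^2}{B^2}
  =\sum_{\{I,I'\}}\frac{b_Ib_{I'}}{B^2}\,(x_I-x_{I'})^2,
\]
where the last sum is over unordered pairs of distinct intentions and is
obtained by multiplying out the numerator. The weights $\mu(I)$ sum to
$1$, and the weights $\mu(I)r(I)$ sum to $L$. Therefore,
\begin{equation}\label{eq:second}
  \frac{d^2}{ds^2}\bigg|_{s=0}\big(-\log L_J(\vc+s\vh)\big)
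  =\sum_{\{I,I'\}}\mu(I)\,\mu(I')
   \left[1-\frac{r(I)\,r(I')}{L^2}\right](x_I-x_{I'})^2 .
\end{equation}
By~\eqref{eq:pair}, every term is nonnegative. This holds for every
$\vc\in C$ and every $\vh$, so $-\log L_J$ is convex along every segment
in $C$.
\end{proof}

The same computation gives strict convexity in the setting of the
original argument. If the noise is at most $p/2$, then
$r(I)r(I')\leq p/2\leq L^2/2$, and every bracket in~\eqref{eq:second} is
at least $1/2$. Hence
$\nabla^2(-\log L_J)\succeq\frac12\Cov_{I\sim\mu_{\vc}}[u(I)]$ on $C$,
and the Hessian is positive definite whenever this covariance is.

\subsection{Proof of Corollary~\ref{cor:unary}}

\begin{restated}{Corollary}{\ref{cor:unary}}
\unarystatement
\end{restated}

\begin{proof}
Let $I|_i$ be the database that consists of the identifier $i$ of $I$
alone. With unary constraints, $u(I)=\sum_i u(I|_i)$, and so
$\mu_{\vc}(I)=\prod_i\mu_{\vc}(I|_i)$. Also,
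$r_J(I)=\prod_i r_{J|_i}(I|_i)$. Summing over each tuple separately
gives $L_J=\prod_i L_{J|_i}$. Thus, splitting all examples into
one-tuple databases leaves $l$ unchanged, and Theorem~\ref{thm:main}
applies with $m=1$ and $a=a_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{restated}{Proposition}{\ref{prop:tight}}
\tightstatement
\end{restated}

\begin{proof}
Let $y\in[a,1/2]$ be the prior probability of the tuple $1$, so that
$L=y(1-q)+(1-y)q$. Identity~\eqref{eq:second} holds at every noise
level, and here it reads
\[l''=y(1-y)\left[1-\frac{q(1-q)}{L^2}\right].\]
Since $q<1/2$, the value $L$ increases with $y$. As $l''$ is continuous
and $C$ has positive length, $l$ is convex on $C$ if and only if
$\sqrt{q(1-q)}\leq a(1-q)+(1-a)q$. Divide by $1-q$, and let
$\sigma=\sqrt{q/(1-q)}<1$. The condition becomes
\[
  0\;\leq\;a-\sigma+(1-a)\sigma^2\;=\;(1-\sigma)\big(a-(1-a)\sigma\big).
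\]
This is equivalent to $\sigma\leq a/(1-a)$, and hence to
$q\leq a^2/(a^2+(1-a)^2)$.
\end{proof}

\end{document}
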